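# Learning polynomial-size DNF formulas under every distribution in time $2^{O(n^{1/5+\eta})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every $\eta>0$, DNF formulas with $n$ variables and polynomially many terms are PAC learnable under every distribution, to inverse polynomial error, in time $2^{O(n^{1/5+\eta})}$. The learner uses only random examples, and its hypothesis need not be a DNF formula. This improves the exponent $1/3$ of Klivans and Servedio. The same bound holds for agnostic learning of conjunctions. It also holds for the number and the inverse tolerance of the statistical queries needed to learn such formulas under any fixed, known distribution.

All these results follow from one approximation theorem. Every distribution admits a set of $2^{O(n^{1/5+\eta})}$ Boolean functions whose span approximates every conjunction in the mean, and this set can be computed from unlabeled examples.

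*Keywords:* Learning DNF formulas; PAC learning; Statistical queries; Agnostic learning; Set disjointness

## 1. Introduction

The complexity of learning DNF formulas has been open since Valiant [20] introduced the PAC model. Balcázar, Castro, Guijarro, Köbler and Lindner [2] characterized the number of statistical queries [8] needed to learn a class under any fixed distribution by their general dimension. For $m$-term DNF formulas under the uniform distribution, with constant error, suitable tolerance and $m\le2^{\sqrt n}$, they determined this number as $n^{\Theta(\log m)}$. We ask how large it can be under the other distributions to which their characterization applies, and whether an upper bound can be matched by a running time.

To our knowledge, the best published bound for polynomial-size formulas under arbitrary distributions is the bound $2^{\tilde O(n^{1/3})}$ of Klivans and Servedio [11]. They represent the target as a halfspace over a fixed set of features. Razborov and Sherstov [17] proved that every such representation needs $2^{\Omega(n^{1/3})}$ features. For agnostic learning of conjunctions, Diakonikolas, Kane and Ren [6] and Chen, Patel and Servedio [5] lowered the exponent from $1/2$ [7] to $1/3$ by adapting to the distribution. Patel [16] used these algorithms to separate statistical query complexity from the number of fixed features.

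Here we lower both exponents to $1/5+\eta$, for every $\eta>0$. The main result is Theorem 15. Given a distribution, it constructs $2^{O(n^{1/5+\eta})}$ features whose span contains a very good $L_1$ approximation of every conjunction. For polynomially many terms and inverse polynomial error, this gives the running times stated above, and the same bound on the general dimension for statistical queries of tolerance $2^{-n^{1/5+\eta}}$. It also raises the lower bound for depth-three bipartite formulas computing the inner product of $N$-bit strings from $N^{3-o(1)}$ (cf. [14]) to $N^{5-o(1)}$. We do not claim that $1/5$ is optimal.

Evaluating a conjunction is an instance of set disjointness, and the closest earlier work concerns this problem under product distributions. Bottesch, Gavinsky and Klauck [4] give its quantum communication complexity, at constant error, as $\tilde\Theta(n^{1/4})$. So a construction that amounts to a quantum protocol cannot reach our exponent. Our approximations differ from acceptance probabilities in that they may take very large values on rare inputs.

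The proof has three parts, each of which adapts a known idea.

- We cover the intersection of a conjunction and an example by sets with short descriptions. The use of density increments and high moments follows Kelley and Meka [10] and Kelley, Lovett and Meka [9]. The potential functions are those of multiplicative updates [13].
- If the covering sets are few, we search them with a polynomial version of the quantum walks of Ambainis [1] and Szegedy [19] (see also [15]).
- If they are many, we combine approximate inclusion–exclusion [12] with a cancellation modeled on Whitney's broken circuits [21].

Section 2 fixes the notation and the cost measure. Sections 3 and 4 construct the cover. Sections 5 and 6 treat its two kinds of sets, and Section 7 derives the learning results.

## 2. A framework for approximating terms

We write $\log$ for the logarithm to base 2 and $[n]$ for $\{1,\dots,n\}$. For a vector $b$ and a set $S$ let $b(S)=\sum_{j\in S}b_j$. We identify a term with its set $x$ of literals, and an assignment with the set $y$ of literals that it falsifies. Then the value of the term is
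$$T_x(y)=[x\cap y=\emptyset],$$
where brackets denote an indicator. Until Section 7, a *term* $x$ and an *example* $y$ are arbitrary subsets of $[n]$, and $\beta$ is an arbitrary distribution on examples. Functions are considered only on the support of the distribution at hand, and events of probability zero are ignored.

Fix a sufficiently small constant $\theta>0$, and let $n$ be sufficiently large in terms of $\theta$. Let $\lambda$ be the least power of two with $\lambda\ge n^\theta$, and put
$$L=\lambda^5,\qquad \delta=2^{-\lambda}.$$
We write $f\lesssim g$ for $f\le\lambda^{O(1)}g$, where the constant in the exponent does not depend on $\theta$. The expression $2^{\lesssim g}$ denotes a quantity whose logarithm is $\lesssim g$. A family is *small* if it has $2^{\lesssim1}$ members. A number is *negligible* if it is at most $n^{O(1)}\delta$. We say that $A$ *approximates* $T$ if $\mathrm E|A-T|$ is negligible.

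**Definition 1.** A family $(f_x)$ of real functions, indexed by terms, has *cost* at most $\kappa$ if there is a set $\Phi$ of Boolean functions, the same for all $x$, such that

- $|\Phi|\le2^\kappa$, and each member of $\Phi$ has a circuit of size at most $2^\kappa$;
- each $f_x$ is a linear combination of members of $\Phi$ whose coefficients have absolute sum at most $2^\kappa$.

We call $\Phi$ a *dictionary*.

We use three rules for $\kappa\ge1$. First, a product of $d$ families of cost $\kappa$ has cost $O(d\kappa)$. Second, a linear combination of $2^\kappa$ such families has cost $O(\kappa)$ if its coefficients, which may depend on $x$, have absolute sum at most $2^\kappa$. In particular, $x$ may choose among $2^\kappa$ constructions prepared in advance. Third, a polynomial $p$ of degree $d$ with $|p|\le2$ on $[0,1]$ has coefficients of absolute sum $2^{O(d)}$, so $p(f_x)$ has cost $O(d\kappa)$.

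All our dictionaries are built by loops that search explicit families and compare probabilities. The events that occur are Boolean combinations of comparisons between an integer count and a threshold. The proofs bound the lengths of the loops and the sizes of the families. Consequently, if $\beta$ is uniform on a sample of size $N$, a dictionary for which we claim cost $\lesssim\kappa$ is computed in time $2^{\lesssim\kappa}\,\mathrm{poly}(N)$. Objects that depend on $x$ only have to exist and are never computed.

**Lemma 2.**

(a) *For $0<h\le R$ there is a polynomial $p_{h,R}$ of degree $O(\lambda\sqrt{R/h})$ that maps $[0,R]$ into $[0,1]$, is at least $1-\delta$ on $[0,h/50]$, and is at most $\delta$ on $[h,R]$.*

(b) *(See [18].) For $R,D\ge1$ there is a polynomial of degree $O(\sqrt{RD}+D)$ that is within $2^{-D}$ of $e^{-z}$ on $[0,R]$.*

**Proof of (a).** Let $d=\lceil2\sqrt{R/h}\rceil$. The function $G=(\sin d\alpha/(d\sin\alpha))^2$ is a polynomial of degree $d-1$ in $z=R\sin^2\alpha$. It maps $[0,R]$ into $[0,1]$, and $G(z)\le R/(d^2z)\le1/4$ on $[h,R]$. Further $G(0)=1$, and Markov's inequality for derivatives gives $|G'|\le d^2/R\le9/h$. Hence $G\ge3/4$ on $[0,h/50]$. Let $p_{h,R}(z)$ be the probability that the majority of $O(\lambda)$ independent coins of bias $G(z)$ show heads. □

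**Example 3.** For $x\subseteq V$, the count $|x\cap y|$ has cost $O(\log n)$. Hence $p_{1,|V|}(|x\cap y|)$ is a $[0,1]$-valued approximation of $T_x$ of cost $\lesssim|V|^{1/2}$.

## 3. Regular distributions

In this section $V\subseteq[n]$, $\nu$ is a distribution on examples, and $r=r(y)$ is a subset of $y\cap V$ with at most $s$ elements, where $s\ge1$. We show that, after some preparation, every term that is satisfied with probability at least $\delta$ is covered by sets from a small family, up to a light residue. Put
$$k=2\lambda,\qquad\gamma=L^{-4},\qquad q=k\gamma^{-3},\qquad\zeta=n^{-2kq}.$$

**Definition 4.** Let $a_r$ be the probability vector on $V\cup\{*\}$ that gives mass $1/s$ to each element of $r$ and the remaining mass to $*$. For a sequence $I=(i_1,\dots,i_l)$ over $V\cup\{*\}$ let $\mu(I)=\mathrm E[a_r(i_1)\cdots a_r(i_l)]$. We call $I$ *likely* if $l\le kq$ and $\mu(I)\ge\zeta$.

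For likely $I$, let $\nu^I$ be $\nu$ reweighted by $a_r(i_1)\cdots a_r(i_l)/\mu(I)$. Let $a^I$ be the mean of $a_r$ under $\nu^I$, and let $b^I_j=s\,a^I_j=\nu^I(j\in r)$ for $j\in V$. We say that $r$ is *regular* if $\|a^I-a^\emptyset\|_1\le\gamma$ for all likely $I$.

Note that $\nu\ge\zeta\nu^I$. If we draw $r$ and then independent samples from $a_r$, then $\mu(I)$ is the probability that the samples begin with $I$, and $a^I$ is the conditional law of the next sample.

A *rule* is a pair $(z,Q)$ with $z>0$ and $Q\ge1$. It *applies* if some likely $I$ satisfies $b^I(\{j: b^I_j\ge z\})\ge Q$. A *removal step* for the rule is given by a set $D$ with $|D|\le2Q/z$. If $|r(y)\cap D|\ge Q/2$, the step replaces $r(y)$ by $r(y)\setminus D$, and we say that $y$ *uses* it. Otherwise it leaves $r(y)$ unchanged. An example uses at most $2s/Q$ steps for one rule.

**Lemma 5.** *Given $\lesssim1$ rules, one can find a small family of disjoint events, called classes, of total probability at least $1-\delta$, and a small sequence of removal steps for each class, with the following property. After these steps, and under the distribution conditioned on the class, $r$ is regular and no rule applies.*

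**Proof.** We first construct one class. We maintain an event, initially the whole space, and a vector $u\in(0,1]^V$, initially $1/n$ everywhere. Probabilities refer to the current event. The potential
$$\Psi(y)=\sum_{j\in r(y)}\ln u_j-\sum_{j\in V}u_j$$
is never positive and starts at no less than $-s\ln n-1$. Let $\gamma'=\gamma/16$. We perform the following two operations as long as possible.

Suppose that a rule $(z,Q)$ applies for some $I$. Take a minimal $D\subseteq\{j:b^I_j\ge z\}$ with $b^I(D)\ge Q$. Then $|D|\le Q/z+1\le2Q/z$, and we perform the removal step for $D$. It is used with probability at least $1/(2n)$ under $\nu^I$, so it lowers $\mathrm E|r|$ by at least $\zeta/(2n)$. It does not lower $\Psi$.

Otherwise, suppose that $\|b^I-u\|_1\ge4\gamma's$ for some likely $I$. Then $|b^I(S)-u(S)|\ge2\gamma's$, where $S$ is $\{j:b^I_j>u_j\}$ or its complement. By Markov's inequality, with probability at least $\zeta\gamma'/2$ the count $|r\cap S|$ deviates from $u(S)$ by at least $\gamma's$ in the same direction. We pass to this event. We multiply $u$ on $S$ by $1+\alpha$, where $\alpha=\pm\gamma'/2$ has the sign of the deviation. For every remaining example, $\Psi$ grows by
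$$|r\cap S|\ln(1+\alpha)-\alpha u(S)\ge\alpha\big(|r\cap S|-u(S)\big)-\alpha^2s\ge\gamma'^2s/4.$$
We then truncate $u$ at 1, which does not lower $\Psi$.

The second operation occurs $O(\gamma^{-2}\log n)$ times, and there are at most $2n^2/\zeta$ consecutive removal steps. So the process stops at an event of probability at least $1/2^{\lesssim1}$. At that point no rule applies, and $\|a^I-a^\emptyset\|_1\le2\|b^I-b^\emptyset\|_1/s\le\gamma$ for all likely $I$.

We set this class aside and start again on the other examples, with their original sets $r(y)$. After $2^{\lesssim1}$ repetitions, probability at most $\delta$ is left. □

The next lemma says that under regularity a term can avoid $r$ only if it is concentrated on a light set with a short description.

**Lemma 6.** *Let $r$ be regular. One can find a small family $\mathcal S$ of sets $S\subseteq V$ with $b^\emptyset(S)\le s/L^2$ such that the following holds. Let $x\subseteq V$ be nonempty, with $a^\emptyset_j\ge1/(8n)$ for all $j\in x$ and $\nu(r\cap x=\emptyset)\ge\delta$. Then some likely $I$ and some $S\in\mathcal S$ satisfy*
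$$b^I(x\cap S)\ge b^\emptyset(x)/\lambda.$$

**Proof.** Let $\pi=a^\emptyset$ and consider the tensor $\Delta=\mathrm E\,(a_r-\pi)^{\otimes k}$. The unlikely sequences of length at most $kq$ have total $\mu$-mass at most $2(n+1)^{kq}\zeta\le n^{-kq/2}$.

**Claim 1.** $\|\Delta\|_1\le(5\gamma)^k$.

*Proof of Claim 1.* Let $f$ be a function of $k$ arguments with $|f|\le1$. Obtain $f_0$ from $f$ by subtracting the $\pi$-mean in each argument in turn. Then $|f_0|\le2^k$ and $\langle\Delta,f\rangle=\mathrm E\langle a_r^{\otimes k},f_0\rangle$. Draw $r$, and then $k$ blocks of $q$ independent samples from $a_r$. Obtain $f_l$ from $f_{l-1}$ by averaging its first argument over block $l$. Then $f_k$ is a number, and $\mathrm E f_k=\langle\Delta,f\rangle$.

Fix the first $l-1$ blocks and all arguments of $f_{l-1}$ except the first. The resulting function has $\pi$-mean zero. As long as the samples drawn so far form a likely sequence, regularity shows that its conditional mean at the next sample is at most $\gamma\|f_{l-1}\|_\infty$ in absolute value. By Azuma's inequality, its average over the block differs from the average of these conditional means by more than $\gamma\|f_{l-1}\|_\infty$ with probability at most $2e^{-q\gamma^2/8}$.

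Hence $\|f_l\|_\infty\le2\gamma\|f_{l-1}\|_\infty$ for all $l$, except with probability
$$n^{-kq/2}+2k(n+1)^ke^{-k/(8\gamma)}\le\gamma^k.$$
It follows that $|\mathrm E f_k|\le(4\gamma)^k+(2\gamma)^k\le(5\gamma)^k$. □

For a sequence $J$ let $\pi(J)$ be the product of the $\pi$-masses of its entries. Let
$$H=\{J\in V^k:|\Delta_J|\ge(\delta/2)\,\pi(J)\}.$$
Since $2/\delta\le2^k$, Claim 1 gives $\pi(H)\le(10\gamma)^k$. For a sequence $J$ over $V$ of length at most $k$, let $h(J)$ be the sum of $\pi(J')$ over all $J'$ with $JJ'\in H$. For length less than $k$, let
$$S_J=\{j\in V:h(Jj)>L^2h(J)\}.$$
As $\sum_j\pi_jh(Jj)=h(J)$, we have $\pi(S_J)\le L^{-2}$. The family $\mathcal S$ consists of these sets and of the sets $\{j\in V:a^I_j>2\pi_j\}$ for likely $I$. The latter have $\pi$-mass at most $\gamma$ by regularity.

Call a position of a sequence *special* if its entry lies in $S_J$, where $J$ is the preceding prefix. Along a sequence in $H\cap x^k$, the value of $h$ grows from at most $(10\gamma)^k$ to 1. A special position multiplies it by at most $8n$, and any other position by at most $L^2$. Since $L^2/10\ge(8n)^\theta$, at least $\theta k$ positions are special.

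Because $k$ is even, $\sum_{J\in x^k}\Delta_J=\mathrm E(a_r(x)-\pi(x))^k\ge\delta\pi(x)^k$. Therefore
$$\sum_{J\in H\cap x^k}|\Delta_J|\ge(\delta/2)\,\pi(x)^k\ge2^{-k}\pi(x)^k.\tag{1}$$

Suppose that the conclusion fails. Then $a^I(x\cap S_J)\le\pi(x)/\lambda$ and $a^I(x)\le3\pi(x)$ for all likely $I$ and all $J$. Writing $J_P$ for the subsequence at the positions in $P$, we have
$$|\Delta_J|\le\sum_{P\subseteq[k]}\mu(J_P)\,\pi(J_{[k]\setminus P}).$$
For fixed $P$, the summand is the law of a process that draws the entries of $J$ in order. Outside $P$ it uses $a^\emptyset$. Inside $P$ it uses $a^I$, where $I$ consists of the earlier entries in $P$. It meets an unlikely $I$ with probability at most $n^{-kq/2}\le(\pi(x)/10)^k$. The probability that it meets none, stays in $x$, and is special at $\lceil\theta k\rceil$ prescribed positions is at most $(3\pi(x))^k\lambda^{-\theta k}$.

Summing over $P$ and over the prescribed positions, the left side of (1) is at most $\big((12\lambda^{-\theta})^k+5^{-k}\big)\pi(x)^k$. For large $n$ this contradicts (1). □

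A *$B$-list* for $V$ is a sequence of $\lambda^2B$ sets, each of size at most $8|V|/B^2$. Shorter sequences are padded with empty sets. A list for a subset of $V$ is also a list for $V$.

Let $C$ be a power of two with $L\le C\le n$, assume $s\ge C^2$, and put $\rho=s/|V|$. For $Q\ge1$ we consider the rules
$$(B\rho,\ s/B)\quad\text{for }B=L,2L,4L,\dots,C^2/2,\qquad\text{and}\qquad(C^2\rho,\ Q).\tag{2}$$

**Lemma 7.** *Suppose that $r$ is regular and no rule in (2) applies. Let $V^+=\{j\in V:b^\emptyset_j\ge\rho/8\}$. One can find a small family of sets such that, for every $x$ with $\nu(T_x=1)\ge\delta$, the set $x\cap V^+$ is covered by*

- *one $B$-list from this family for each $B$ in (2), and*
- *a residue $x'\subseteq x\cap V^+$ with $b^\emptyset(x')\le\lambda^2Q$.*

*If $C^2\rho>1$, the residue is empty.*

**Proof.** Start with $x'=x\cap V^+$. While $x'$ is not yet as required, take $I$ and $S$ from Lemma 6 for $x'$. The elements with $b^I_j\ge C^2\rho$ have $b^I$-mass less than $Q$, and there are none if $C^2\rho>1$. So the other elements of $x'\cap S$ have $b^I$-mass at least $b^\emptyset(x')/(2\lambda)\ge\rho|x'|/(16\lambda)$.

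Split these elements according to whether $b^I_j/\rho$ lies in $[0,L)$ or in $[B,2B)$ for some $B$ in (2). There are at most $2\log n$ ranges, so one of them has mass at least $\rho|x'|/(32\lambda\log n)$.

If this is the first range, let $B=L$ and add $S\cap V^+$ to the $B$-list. Its size is at most $8|V|/L^2$. Otherwise add $\{j:b^I_j\ge B\rho\}$ to the $B$-list. Its size is less than $|V|/B^2$, because the rule for $B$ does not apply. In both cases the new set contains at least $|x'|/(64B\lambda\log n)$ elements of $x'$, which we delete from $x'$. Hence the $B$-list receives $O(B\lambda\log^2n)\le\lambda^2B$ sets. All sets of these two forms make up a small family. □

## 4. Lists and tokens

We now apply Lemmas 5 and 7 repeatedly, until all of $x\cap y$ is covered. In this section $V\subseteq[n]$ has $v$ elements, and $C$ is a power of two with $L\le C\le v^{1/4}$.

**Definition 8.** A *cell* is an event $Z$ together with the following data.

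- A small family $\mathcal F$ of subsets of $V$.
- A collection of $\lesssim1$ *example lists*. Each has a parameter $B$ with $C\le B\le C^2$ and assigns to every $y\in Z$ a $B$-list from $\mathcal F$.
- A small set of *tokens*. A token $c$ has an event $E_c$, a set $S_c$, and a weight $w_c\ge1$ that is a power of two. With $\tau(y)=\{c:y\in E_c\}$, we require
$$|S_c|\le w_c\lesssim v/C^4,\qquad w(\tau(y))\lesssim v/C^2\quad\text{for all }y\in Z.$$

The events and the example lists must have circuits of size $2^{\lesssim1}$. A *term list* of the cell is a $B$-list from $\mathcal F$, with $C\le B\le C^2$, that may depend on $x$ but not on $y$.

**Example 9.** Split $V$ into $B^2$ equal blocks and let $y$ be the union of $B$ random blocks. A term $x$ that is a union of $B$ blocks is satisfied with constant probability. If $C\le B\le C^2$, the blocks of $y$ form an example list. If $B>C^2$, we can regard each block as a token of weight about $v/B^2$, present when the block lies in $y$. On average one token of $y$ meets $x$. Condition (c) below generalizes this observation.

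**Theorem 10.** *For every $\beta$ one can construct $2^{\lesssim C}$ cells with the following property. Every $x\subseteq V$ selects pairwise disjoint cells, and in each of them $\lesssim1$ term lists and a set $x_c\subseteq x\cap S_c$ for every token $c$, such that*

(a) *the examples with $T_x(y)=1$ outside the selected cells have negligible probability;*

(b) *for $y$ in a selected cell, each element of $x\cap y$ lies in a set of an example list, in a set of a term list, or in $x_c$ for some $c\in\tau(y)$;*

(c) *$\sum_Z\sum_c\beta(Z\cap E_c)\,|x_c|/w_c\lesssim1$, where $Z$ ranges over the selected cells and $c$ over the tokens of $Z$.*

**Proof.** The construction consists of rounds. A round consists of phases, and a phase of stages. Each round has a universe $U\subseteq V$, initially $V$, which plays the role of $V$ in Section 3.

*Phases.* A phase starts with an event and sets $r(y)\subseteq y\cap U$. Nothing is done where $r$ is empty. We split the other examples according to the power of two $s$ with $s/2<|r|\le s$. If $s\le C^2$, the elements of $r$, taken as singletons, form a $C^2$-list for $V$, and the phase ends.

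Otherwise let $\rho=s/|U|$ and $Q_i=2^{-i}s/C^2$. Stage $i=0,1,\dots$ applies Lemma 5 within each class of the preceding stage (for $i=0$, within the event for $s$), using the rules (2) with $Q=Q_i$. Examples outside the new classes are dropped. In each new class we do the following.

1. The sets of the steps that $y$ uses for the rule $(B\rho,s/B)$ form a $B$-list for $U$. Indeed, there are at most $2B$ of them, each of size at most $2|U|/B^2$. In stage 0 this includes the last rule, with $B=C^2$.
2. If $i\ge1$, each step for the last rule becomes a token $c$. Its event $E_c$ consists of the examples in the class that use the step. Its weight is $2Q_i/(C^2\rho)$, rounded up to a power of two. The set $S_c$ consists of the elements that the step removes with probability at least $C^2\rho/16$, conditioned on $E_c$. Elements outside $S_c$ that the step removes are *deferred*.
3. The elements of $r$ outside the set $U^+$ of Lemma 7 are removed from $r$ and deferred.

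If $C^2\rho>1$, the phase ends after stage 0. Otherwise it ends after the stage with $Q_i=1$, and then each $j\in U$ becomes a token of weight 1 with set $\{j\}$ and event "$j\in r$". The next phase starts with the deferred elements as its sets $r(y)$.

All weights are at most $2v/C^4$. The tokens of an example from one stage have total weight at most $(2s/Q_i)\cdot4Q_i/(C^2\rho)=8|U|/C^2$. Its final singleton tokens have total weight at most $s\le|U|/C^2$.

**Claim 1.** Each phase at least halves the expected size of $r$.

*Proof of Claim 1.* A step in item 2 has a set of at most $2Q_i/(C^2\rho)$ elements. Conditioned on $E_c$, it therefore defers at most $Q_i/8$ elements on average, while it removes at least $Q_i/2$. So item 2 defers at most a quarter of the elements on average.

Item 3 defers an element $j$ only in a class where its probability is below $\rho/8$, and afterwards $j$ is absent for the rest of the phase. This accounts for at most $|U|\rho/8=s/8$ elements on average, which is again at most a quarter. □

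*Rounds.* A round starts with $r=y\cap U$ and runs $2\lambda$ phases. We then drop the examples with nonempty $r$. By Claim 1 they have probability at most $\delta$. The final classes form a small family. With each of them we associate the sets of the removal steps and the families of Lemma 7 from its history, as well as all singletons and the empty set.

A term $x$ *abandons* a class of a stage if $T_x=1$ has conditional probability less than $\delta$ in it. For every other class of a stage, Lemma 7 gives lists and a residue for $x$.

Call a list *short* if $B<C$. Along the history of a final class, an example and a term together obtain at most $\lambda^2$ lists in one round. So the union $U'$ of all sets in their short lists satisfies
$$|U'|\le\lambda^2\cdot8\lambda^2|U|/L\le|U|/2.$$
We split each final class according to the short lists of the example. For each part, and each possible choice of short lists for a term, we start a new round with universe $U'$ and the conditional distribution. This gives $2^{\lesssim C}$ continuations.

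After at most $\log n+1$ rounds the universe is empty. The events reached at that point are the cells. Each carries the sets, the tokens and the example lists with $B\ge C$ from its history.

*Verification.* A term selects the cells reached by always choosing its own short lists and never entering an abandoned class. These cells are disjoint. Its term lists are its lists with $B\ge C$. An example passes through $\lesssim1$ stages, and the probability lost in (a) is $O(\delta)$ per stage or round. This proves (a).

For a token from item 2 of stage $i$, let $x_c=x'\cap S_c$, where $x'$ is the residue of stage $i-1$. For a final singleton token, use the residue of the last stage.

Consider an element of $x\cap y\cap U$, and the phase in which it is not deferred. If it lies in no list of the example, then it survives item 3 of some stage. Take the last such stage. By Lemma 7, the element lies in a list of the term or in the residue of this stage. In the latter case it lies in $x_c$ for a token $c\in\tau(y)$ of the next stage, or for its singleton token. An element of a short list belongs to the next universe. This proves (b).

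For (c), let $Y$ be a class of stage $i-1$ with residue $x'$, and sum over the tokens of stage $i$ in its subclasses. Different steps remove disjoint parts of $r$. By the definition of $S_c$,
$$\sum_c\beta(E_c)\frac{|x_c|}{w_c}\le\frac{C^2\rho}{2Q_i}\cdot\frac{16}{C^2\rho}\cdot\beta(Y)\,b^\emptyset(x')\le16\lambda^2\beta(Y).$$
The singleton tokens of a last-stage class $Y$ contribute at most $\lambda^2\beta(Y)$. The probabilities of all classes visited by $x$ sum to $\lesssim1$, and (c) follows. □

For a list, let $T_{\rm list}(y)$ indicate that $x\cap y$ misses all its sets. Call a token $c$ *hit* if $y\in E_c$ and $x_c\cap y\ne\emptyset$, and let $T_{\rm tok}(y)$ indicate that no token is hit. By (b), on a selected cell we have
$$T_x=T_{\rm tok}\prod_{\rm lists}T_{\rm list}.\tag{3}$$

## 5. Searching a list

Call an exponent $e$ *admissible* if, for every nonempty $V$ and every distribution, the functions $T_x$ with $x\subseteq V$ have $[0,1]$-valued approximations of cost $\lesssim|V|^e$. By Example 3, the exponent $1/2$ is admissible.

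To approximate $T_{\rm list}$ we repeatedly test the union of $C$ sets of the list. Describing a new union for each test would cost too much. As in a quantum walk, we therefore change only about $\sqrt C$ sets between consecutive tests.

**Lemma 11.** *Let $e\in[1/4,1/2]$ be admissible. Under any distribution on a cell, and for any of its example lists or term lists, $T_{\rm list}$ has a $[0,1]$-valued approximation of cost $\lesssim C+(v/C)^e$.*

**Proof.** Let the list have length $t=\lambda^2B$. For $\omega\in[t]^C$, let $T_\omega$ indicate that $x\cap y$ misses the sets at the positions in $\omega$. Their union has at most $8Cv/B^2$ elements.

For each $\omega$ and each possible value of these $C$ sets, take the approximations provided by admissibility for their union. For an example list, take them under the distribution conditioned on this value. Let $A_\omega(y)$ be the approximation that belongs to the actual value. Then $A_\omega$ is $[0,1]$-valued and approximates $T_\omega$.

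Let $\alpha(y)$ be the average of $A_\omega(y)$ over $\omega$. The average of $T_\omega$ equals 1 if $T_{\rm list}=1$, and is at most $(1-1/t)^C\le1-C/(2t)$ otherwise. Except with negligible probability, the two averages differ by at most $C/(200t)$. Hence $p(1-\alpha)$ approximates $T_{\rm list}$, where $p=p_{C/(4t),1}$ has degree $d\lesssim\sqrt{B/C}$.

Let $P$ be the transition matrix on $[t]^C$ that replaces a random coordinate by a random position. It is symmetric. The uniform unit vector $u$ has eigenvalue 1, and all other eigenvalues lie in $[0,1-1/C]$. So $\Pi=p_{1/C,1}(\mathrm{Id}-P)$ has spectrum in $[0,1]$ and satisfies $\|\Pi-uu^{\mathsf T}\|\le\delta$. Its degree in $P$ is $d'\lesssim\sqrt C$. Let $\Lambda$ be the diagonal matrix with entries $A_\omega(y)$, and define
$$A(y)=\big\langle u,\ p(\mathrm{Id}-\Pi\Lambda\Pi)\,u\big\rangle.$$

The symmetric matrix $\Pi\Lambda\Pi$ has spectrum in $[0,1]$, and $\|\Pi\Lambda\Pi u-\alpha u\|\le2\delta$. By the spectral theorem, $A=\mathrm E\,p(1-\xi)$ for a random variable $\xi\in[0,1]$ with $\mathrm E(\xi-\alpha)^2\le4\delta^2$. Thus $A\in[0,1]$. Since $|p'|\le d^2$ on $[0,1]$, we also have $|A-p(1-\alpha)|\le2d^2\delta$. So $A$ approximates $T_{\rm list}$.

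It remains to bound the cost. Expand $p(\mathrm{Id}-\Pi\Lambda\Pi)$ into words in $P$ and $\Lambda$. The coefficients have absolute sum $2^{O(dd')}$. A word has at most $d$ letters $\Lambda$ and at most $2dd'\lesssim\sqrt B\le C$ letters $P$. Its contribution to $A$ is an average, over walks with $\lesssim C$ steps, of a product of at most $d$ functions $A_\omega$.

There are $2^{\lesssim C}$ such walks, and each involves $\lesssim C$ positions of the list. Since $\mathcal F$ is small, the sets at these positions have $2^{\lesssim C}$ possible joint values. For a term list, $x$ chooses the value. For an example list, we sum over the values, each multiplied by its indicator. For a fixed value, the product has cost
$$\lesssim d\,(Cv/B^2)^e\lesssim(B/C)^{1/2-2e}(v/C)^e\le(v/C)^e.\qquad\square$$

**Corollary 12.** *The exponent $1/4$ is admissible.*

**Proof.** Let $e\in[1/4,1/2]$ be admissible, and let $C$ be the largest power of two with $C\le v^{1/4}$. If $C<L$, then $v\lesssim1$ and Example 3 suffices. Otherwise apply Theorem 10.

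On a cell, the count $\sum_{c\in\tau(y)}|x_c\cap y|$ has cost $\lesssim1$, and its value is $\lesssim\sqrt v$. So Lemma 2(a) gives a $[0,1]$-valued approximation of $T_{\rm tok}$ of cost $\lesssim v^{1/4}$. Approximate the other factors of (3) by Lemma 11, multiply by the indicator of the cell, and sum over the selected cells. This shows that $\max(1/4,3e/4)$ is admissible. Three applications lead from $1/2$ to $3/8$, $9/32$ and $1/4$. □

## 6. Inclusion–exclusion over tokens

From now on $V=[n]$, and $C$ is the least power of two with $C\ge n^{1/5}$. By Lemma 11 and Corollary 12, each list has cost $\lesssim C$. We show that the same holds for the tokens, if we allow unbounded approximations.

The weights satisfy $w_c\lesssim C$. Fix $W\lesssim C^3$ that bounds all $w_c$ and all $w(\tau(y))$. Fix an integer $\ell$ with $\lambda^4\le\ell\lesssim1$ such that every cell has fewer than $2^\ell$ tokens and the sum in Theorem 10(c) is at most $\ell/2$.

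For a distribution on a cell and a set $I$ of tokens, let
$$p_c=\Pr[c\in\tau],\qquad p^I_c=\Pr[c\in\tau\mid I\subseteq\tau],\qquad\Gamma(I)=\{c:p^I_c>32p_c\}.$$
If $\Pr[I\subseteq\tau]=0$, we put $p^I=0$. Thus $\Gamma(I)$ consists of the tokens that $I$ makes much more probable. We first arrange that an example contains few of them.

**Lemma 13.** *In every cell one can find $2^{\lesssim C}$ disjoint events, called subcells, with circuits of size $2^{\lesssim C}$ and total conditional probability at least $1-\delta$, such that the following holds conditioned on each subcell. For every set $I$ of at most $C$ tokens and every integer $D\ge1$,*
$$\Pr\big[I\subseteq\tau\ \text{ and }\ w(\tau\cap\Gamma(I))>7DW/C\big]\le2^{-D}.$$

**Proof.** As in Lemma 5, it suffices to find one such event of probability at least $1/2^{\lesssim C}$ and to repeat on its complement. We maintain an event and numbers $u_c>0$, initially $2^{-\ell}$. Write $u[S]=\sum_{c\in S}w_cu_c$. The potential
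$$\Psi(y)=\sum_cw_c\big([c\in\tau(y)]\log u_c-u_c\big)$$
is never positive and starts at no less than $-(\ell+1)W$. Doubling $u$ on a set $S$ adds $w(\tau\cap S)-u[S]$ to it. Halving $u$ on $S$ adds $u[S]/2-w(\tau\cap S)$.

Consider the sets $S_*=\{c:u_c>8p_c\}$ and $S_I=\{c:p^I_c>4u_c\}$ for $|I|\le C$. Suppose that for some integer $D\ge1$, doubling or halving on one of them gains at least $DW/C$ with probability more than $2^{-D}/(4C)$. Then we make this change and pass to the event on which it gains that much. The values of $D$ sum to at most $(\ell+1)C$. So the process stops at an event of probability at least $(8C)^{-(\ell+1)C}$.

At that point $\mathrm E\,w(\tau\cap S_*)\le u[S_*]/8$, so halving on $S_*$ gains at least $u[S_*]/4$ with probability at least $1/2$. Hence $u[S_*]<4W/C$.

Now fix $I$ and $D$. We may assume $\Pr[I\subseteq\tau]>2^{-D}$. Given $I\subseteq\tau$, the weight $w(\tau\cap S_I)$ has mean at least $4u[S_I]$. It is therefore at least $2u[S_I]$ with conditional probability at least $2u[S_I]/W$. If $u[S_I]\ge DW/C$, doubling on $S_I$ would still be possible. Hence $u[S_I]<DW/C$.

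As no doubling is possible, each of the inequalities
$$w(\tau\cap S_*)<(D+4)W/C,\qquad w(\tau\cap S_I)<2DW/C$$
fails with probability at most $2^{-D}/(4C)$. The lemma follows from $\Gamma(I)\subseteq S_*\cup S_I$. □

Call a subcell of a selected cell *good* for $x$ if, conditioned on it, $\sum_cp_c|x_c|/w_c\le\ell$.

**Lemma 14.** *Conditioned on a subcell, $T_{\rm tok}$ has approximations of cost $\lesssim C$ for all terms for which the subcell is good.*

**Proof.** Let $R=1000\ell$. Ignore the tokens with $x_c=\emptyset$, and divide the others into groups indexed by $K=R,R^2,\dots$. Group $K$ consists of the tokens with
$$(K/R)^2\le w_c/|x_c|<K^2.$$
Only values $K\lesssim\sqrt C$ occur. We first treat one group. Its tokens satisfy
$$\sum_cp_c\le\ell K^2,\qquad|x_c|\lesssim w_c/K^2.$$

For each of its tokens let
$$h_c(y)=[y\in E_c]\,\big(1-p_{1,|x_c|}(|x_c\cap y|)\big).$$
This function is $[0,1]$-valued and has cost $\lesssim\sqrt{w_c}/K$. The sum $h=\sum_ch_c$ lies in $[0,W]$ and is within $W\delta$ of the number of hit tokens in the group.

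Let $g=p_{1/2,\,K^2\lambda^4}$. Its degree is $O(K\lambda^3)$, so on $[0,W]$ we have $|g|\le2^{O(K\lambda^3\log n)}\le2^{K\ell}$. Put
$$F=e^{-h/K},\qquad\bar A_K=g(h)F.$$
If $h\ge K^2\lambda^4$, then $F\le e^{-K\lambda^4}$ and hence $|\bar A_K|\le\delta$. Together with Lemma 2(a), this shows that $|\bar A_K|\le1$, and that $\bar A_K$ differs negligibly, at every point, from the indicator that no token of the group is hit. The factor $g(h)$ has cost $\lesssim\sqrt C$. So we need a very accurate approximation of $F$.

**Claim 1.** Let $k=200\ell K$. There is a function $\tilde F$ of cost $\lesssim C$ with $|\tilde F|\le2^{k\ell+1}$ and $\mathrm E|\tilde F-F|\le2^{1-k}$.

*Proof of Claim 1.* Note that $k\le C$. Order the tokens of the group. Let $\phi_c=e^{-h_c/K}$ and $\phi_X=\prod_{c\in X}\phi_c$. Then $0\le1-\phi_c\le[c\in\tau]/K$. For any sets $X$ and $\Gamma$, telescoping gives
$$\phi_X=\phi_{X\cap\Gamma}\Big(1-\sum_{c\in X\setminus\Gamma}(1-\phi_c)\,\phi_{\{c'\in X\setminus\Gamma\,:\,c'<c\}}\Big).\tag{4}$$

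We define *chains* $(c_1,\dots,c_l)$ recursively. Write $I_i=\{c_1,\dots,c_i\}$, and let $X_0$ be the whole group. A chain of length $l$ may be extended by any $c_{l+1}\in X_l\setminus\Gamma(I_l)$, and then
$$X_{l+1}=\{c\in X_l\setminus\Gamma(I_l):c<c_{l+1}\}.$$
For a chain of length $l$, let $G$ be the union of the disjoint sets $X_i\cap\Gamma(I_i)$ for $0\le i\le l$. Applying (4) $k$ times yields
$$F=\sum_{l<k}(-1)^l\sum_{(c_1,\dots,c_l)}\phi_G\prod_{i=1}^l(1-\phi_{c_i})+\mathrm{Rem},\tag{5}$$
where $|\mathrm{Rem}|$ is at most the sum of $\prod_i(1-\phi_{c_i})$ over the chains of length $k$.

Since $c_i\notin\Gamma(I_{i-1})$, a chain is contained in $\tau$ with probability at most $\prod_i32p_{c_i}$. Chains are decreasing, so
$$\mathrm E|\mathrm{Rem}|\le\frac{(32\ell K^2)^k}{K^k\,k!}\le\Big(\frac{32e\ell K}{k}\Big)^k\le2^{-k}.$$

The sum in (5) has at most $2^{k\ell}$ terms. Let $D=2k\ell$. Multiply each term by the indicator that
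$$w(\tau\cap\Gamma(I_i))\le7DW/C\quad\text{for all }i\le l.$$
This indicator is determined by the chain, independently of $x$. The term vanishes unless $I_l\subseteq\tau$. By Lemma 13, the multiplication therefore changes it by at most $k2^{-D}$ in the mean.

Now split $\phi_G$ into $O(\log n)$ factors, one for each value $w$ of the weights. Where the indicator holds, $\tau\cap G$ contains at most $7kDW/(Cw)\lesssim K^2C^2/w$ tokens of weight $w$. So the corresponding factor is $e^{-z}$, where $z$ is a function of cost $\lesssim\sqrt w/K$ with $0\le z\lesssim KC^2/w$. Replace it by the polynomial of Lemma 2(b) with error $2^{-D}$. As $D\lesssim K$, the degree is $\lesssim KC/\sqrt w$, and the cost is $\lesssim C$.

Likewise replace each factor $1-\phi_{c_i}$ by a polynomial of degree $O(D)$ in $h_{c_i}$, with error $2^{-D}$. Together these factors have cost $\lesssim kD\sqrt C/K\lesssim K\sqrt C\lesssim C$.

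Let $\tilde F$ be the resulting sum. Each of its terms has absolute value at most 2 and differs from the original term by at most $5k2^{-D}$ in the mean. Since $2^{k\ell}\cdot5k2^{-D}\le2^{-k}$, the claim follows. □

Put $A_K=g(h)\tilde F$. Then
$$|A_K|\le2^{250K\ell^2},\qquad\mathrm E|A_K-\bar A_K|\le2^{-K\ell}.$$
Finally we multiply over the $O(\log n)$ groups. By the choice of $R$ we have $\sum_{K'<K}250K'\ell^2\le K\ell/2$. Using $|\bar A_K|\le1$, we get
$$\mathrm E\Big|\prod_KA_K-\prod_K\bar A_K\Big|\le\sum_K\mathrm E|A_K-\bar A_K|\prod_{K'<K}\|A_{K'}\|_\infty\le\sum_K2^{-K\ell/2}\le\delta.$$
So $\prod_KA_K$ approximates $T_{\rm tok}$, and its cost is $\lesssim C$. □

We can now combine the two kinds of approximation.

**Theorem 15.** *For every $\eta>0$ there is $\eta_0>0$ such that the following holds for all sufficiently large $n$ and every distribution $\beta$ on subsets of $[n]$. There are functions $A_x$, $x\subseteq[n]$, of cost at most $n^{1/5+\eta}$ with*
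$$\mathrm E_\beta|A_x-T_x|\le2^{-n^{\eta_0}}\quad\text{for all }x.$$
*If $\beta$ is uniform on a given sample of size $N$, the dictionary can be computed in time $2^{n^{1/5+\eta}}\mathrm{poly}(N)$.*

**Proof.** Apply Theorem 10, and then Lemma 13 to each cell. On a good subcell, approximate the factors of (3) by Lemma 14 and by Lemma 11 with $e=1/4$. All factors except the first are $[0,1]$-valued, so the error of the product is at most the sum of the errors.

By Theorem 10(c) and Markov's inequality, the subcells of selected cells that are not good have total probability at most $1/2$. To deal with them, we repeat the entire construction inside every subcell, with the conditional distribution, up to depth $\lambda$. Let $A_x$ be the sum of the approximations on the good subcells that $x$ reaches through subcells that are not good, each multiplied by the indicators of the subcells on its path.

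At depth $\lambda$, probability at most $\delta$ is left. With Theorem 10(a), the total error is therefore negligible. The repetition multiplies the cost by $O(\lambda)$, so the cost is $\lesssim C$, that is, $n^{1/5+O(\theta)}$. Choose $\theta$ small enough and let $\eta_0=\theta/2$. □

## 7. Learning DNF formulas under arbitrary distributions

Now $n$ is the number of variables, and $m\text{-DNF}_n$ is the class of disjunctions of at most $m$ terms. We apply Theorem 15 to the $2n$ literals, with $\eta/2$ in place of $\eta$. Let $\Phi$ be the dictionary, $\kappa=(2n)^{1/5+\eta/2}$ the bound on the cost, and $\delta_0$ the bound on the error. Let $\eta'=\min(\eta_0/2,1/5)$. Throughout this section we assume that $n$ is sufficiently large and that
$$m,\ 1/\varepsilon\le2^{n^{\eta'}}.\tag{6}$$
This includes all polynomially bounded $m$ and $1/\varepsilon$, and it implies $m\delta_0\le\varepsilon/8$.

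**Theorem 16.** *Let $\eta>0$ and assume (6). From random examples, in time $2^{O(n^{1/5+\eta})}$ and with success probability at least $2/3$, one can*

(a) *learn $m\text{-DNF}_n$ to error $\varepsilon$ under every distribution;*

(b) *find, for every distribution on labeled examples, a hypothesis whose error exceeds that of the best conjunction by at most $\varepsilon$.*

*The algorithms need not know the distribution. Their hypotheses are linear threshold functions of circuits.*

**Proof.** Consider all linear threshold functions of at most $2^\kappa$ circuits of size at most $2^\kappa$. This class contains the conjunctions and has $2^{2^{O(\kappa)}}$ members. By Hoeffding's inequality, a sample of size $2^{O(\kappa)}/\varepsilon^2$ estimates all their errors within $\varepsilon/4$, with probability at least $2/3$. Draw such a sample and compute $\Phi$ for the uniform distribution on its unlabeled points. Note that $\kappa$ does not depend on the sample size.

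For (a), use linear programming to find a function $g$ in the span of $\Phi$ with the least average loss on the sample. The loss is $|g|$ on negative examples and $\max(0,1-g)$ on positive ones. The sum of the target's terms has loss zero, so the sum of their approximations has average loss at most $m\delta_0$. Hence $[g\ge1/2]$ errs on at most a fraction $2m\delta_0\le\varepsilon/4$ of the sample, and its true error is at most $\varepsilon$.

For (b), we use $L_1$ regression as in [7]. Find $g$ in the span of $\Phi$ with the least average distance from the labels. This distance exceeds the sample error of any conjunction by at most $\delta_0$. For $t$ uniform in $(0,1]$, the expected sample error of $[g\ge t]$ is at most this distance. Output $[g\ge t]$ for the best $t$. Its excess error is at most $\delta_0+\varepsilon/2\le\varepsilon$. □

Next we turn to the model of [2], in which the distribution $D$ is fixed and known. A statistical query is a Boolean function of an assignment and its label, and the protocol $STAT_{\tau,D}$ returns its expectation within the tolerance $\tau$. Let $d(f,f')=\Pr_D[f\ne f']$. The query complexity $\mathrm{QC}_{\varepsilon,d}$ is the number of queries needed to confine all consistent concepts to a ball of radius $\varepsilon$. The general dimension $\mathrm{Gdim}_{\varepsilon,d}$ is the corresponding number when all answers are revealed before the queries are chosen, so it is at most the query complexity.

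**Theorem 17.** *Let $\eta>0$ and assume (6). For every distribution $D$ and every $\tau\le2^{-n^{1/5+\eta}}$,*
$$\mathrm{Gdim}_{\varepsilon,d}(m\text{-DNF}_n,STAT_{\tau,D})\le\mathrm{QC}_{\varepsilon,d}(m\text{-DNF}_n,STAT_{\tau,D})\le2^{n^{1/5+\eta}}.$$
*The queries can be chosen nonadaptively.*

**Proof.** Take the dictionary $\Phi$ for $D$, and ask for $\mathrm E_D[\varphi f]$ for each $\varphi\in\Phi$. Let $f,f'\in m\text{-DNF}_n$ be consistent with all answers. Let $T$ be a term of $f$, with approximation $A$. Then
$$\Pr[T=1,\ f'=0]=\mathrm E[T(f-f')]\le\mathrm E[A(f-f')]+\delta_0\le2\tau2^\kappa+\delta_0.$$
The same holds with $f$ and $f'$ exchanged. Summing over the terms of both formulas gives $d(f,f')\le2m(2\tau2^\kappa+\delta_0)\le\varepsilon$. □

The statistical query dimension $\mathrm{SQdim}$ of Blum et al. [3] is the largest $k$ for which the class contains $f_1,\dots,f_k$ with $|d(f_i,f_j)-1/2|\le1/(2k^3)$ for all $i\ne j$.

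**Corollary 18.** *Let $\eta>0$, let $n$ be sufficiently large and let $m\le2^{n^{\eta'}}$. Then $\mathrm{SQdim}(m\text{-DNF}_n,D)\le2^{n^{1/5+\eta}}$ for every distribution $D$.*

**Proof.** Let $f\in m\text{-DNF}_n$. If $\Pr[f=1]\le1/4$, then $|\mathrm E[2f-1]|\ge1/2$. Otherwise some term of $f$ has probability at least $1/(4m)$, and its approximation $A$ satisfies $\mathrm E[A(2f-1)]\ge1/(8m)$. In both cases some $\varphi\in\Phi\cup\{1\}$ has $|\mathrm E[\varphi(2f-1)]|\ge2^{-\kappa}/(8m)$.

If $f_1,\dots,f_k$ witness the dimension, the Gram matrix of the functions $2f_i-1$ has norm at most 2. Thus $\sum_i\mathrm E[\varphi(2f_i-1)]^2\le2$ for each $\varphi$. It follows that $k\le2(2^\kappa+1)(8m2^\kappa)^2\le2^{n^{1/5+\eta}}$. □

Finally, this bound limits depth-three formulas whose inputs are arbitrary functions of either half of the variables.

**Corollary 19.** *Suppose that the inner product modulo 2 of $a,b\in\{0,1\}^N$ equals*
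$$\bigvee_{i=1}^n\ \bigwedge_{j\in J_i}\big(g_j(a)\vee h_j(b)\big),$$
*where $J_i\subseteq[n]$ and the $g_j,h_j$ are arbitrary Boolean functions. Then $n\ge N^{5-o(1)}$.*

**Proof.** Let $D$ be the distribution of $(h_1(b),\dots,h_n(b))$ for uniform $b$. Each fixed $a$ turns the expression into a member of $n\text{-DNF}_n$ in these variables. Under $D$, any two of these $2^N$ functions have distance exactly $1/2$. By Corollary 18, $N\le n^{1/5+\eta}$ for every $\eta>0$ and all sufficiently large $N$. □
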